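\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\title{The Limits of Linear Disclosure\\ in Linear-Normal Sequential Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer may show each contestant any weighted sums of earlier efforts, publicly or privately, with or without normal noise. I characterize the expected efforts she can induce when the marginal benefit of effort is one minus total effort, efforts are real numbers, private costs are i.i.d.\ normal with mean zero, and she selects among equilibria in affine strategies. Positive numbers $z_1,\dots,z_k$ with sum below one are the expected efforts of the first $k$ players of some contest if and only if $\sum_i z_i^2/(1-z_1-\dots-z_i)<1$. In large contests, public announcements attain every such list. For each number of players, secrecy minimizes total effort, and I determine the exact maximum. Full transparency maximizes total effort among rules that are both public and noiseless. It is beaten by noiseless private rules with three or more players, and by noisy public rules in large contests.
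\end{abstract}

\emph{JEL}: C72, C73, D43, D72, D82

\emph{Keywords}: sequential contests, contest design, information design, scores, networks

\section{Introduction}

A regulator who collects reports from lobbyists, or an association that collects capacity figures from firms, decides more than the dates of publication. It can report some participants and omit others, combine the reports into an index, add noise, or give different figures to different recipients. Each choice affects how later players react to earlier ones, and therefore how much effort the earlier players exert. This paper asks which outcomes such choices can produce.

The existing theory of optimal disclosure in sequential contests with many players concerns \emph{calendars}: at dates fixed in advance, the effort exerted so far is announced to everybody. \citet{H24} shows that each additional date raises total effort. Total effort is therefore lowest in the simultaneous contest and highest in the sequential contest. \citet{H19a} compares calendars under sixteen objectives and finds that a few familiar ones solve almost all of these problems. It is natural to ask whether they are optimal because they are good disclosure rules, or because they compete only with other calendars.

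The obstacle to an answer is signaling. A player who sees part of the history must infer the rest, and her predecessors try to manipulate the inference. With complete information, the outcome then depends on beliefs off the equilibrium path. I give each player a private cost, whose variance may be arbitrarily small, so that Bayes' rule determines all inferences. The model is linear-normal: the marginal benefit of effort is $1-X$, where $X$ is total effort, efforts are real numbers, and costs are i.i.d.\ normal. The designer chooses any \emph{linear rule}, under which players observe linear functions of earlier efforts plus normal noise. Throughout, equilibria are in affine strategies, the designer selects among them, and objectives are evaluated at expected efforts.

The main result is that one inequality describes what all these rules can do. Let $x_i^*$ be the expected effort of the $i$-th mover. Under every linear rule,
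\[
  \sum_{i} \frac{(x_i^*)^2}{1-x_1^*-\dots-x_i^*}<1 .
\]
Conversely, take any finite list of positive efforts with sum below one that satisfies this inequality. In every sufficiently large contest, some \emph{public} rule induces the first movers to choose exactly these efforts in expectation. I also characterize the outcomes of public rules for each fixed number $n$ of players, and I solve the game on every observation network.

These results determine which conclusions about calendars survive. The simultaneous contest is the best calendar in seven of the sixteen problems, and in all seven it is optimal among all linear rules. In the other nine, every calendar is beaten when $n$ is large. For the maximization of total effort, Table~\ref{T:rates} shows that the optimality of transparency requires two restrictions together: disclosures must be public, and they must be free of noise. For the maximization of the highest effort, calendars give at most $1/2$, whereas the sharp bound over all linear rules and all $n$ is $(\sqrt5-1)/2$.

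\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & Public rules only & Private rules allowed\\ \hline
No noise & $2^n$ (sequential contest) & $\exp\left(\tfrac12 n\log n+O(n)\right)$\\
Noise allowed & $\exp(\Theta(2^n))$ & $\exp(\Theta(2^n))$
\end{tabular}
\caption{The supremum of $1/(1-X^*)$ over four classes of linear rules, where $X^*$ is expected total effort. Theorem~\ref{T:total} gives both entries of the last column exactly for every $n$.}
\label{T:rates}
\end{table}

The closest work is that of \citet{H19a,H19b,H24}. It allows non-linear payoffs, which I do not, but it restricts what is observed. In particular, \citet{H19b} solves a related pricing game on transitive networks, assuming transitivity in order to exclude signaling. \citet{BHV} study arbitrary partitions of the leader's action with one leader and one follower. \citet{GalOr} and \citet{Cumbul} analyze sequential quantity choices with private information when earlier actions are observed. \citet{Maggi}, responding to \citet{Bagwell}, shows that private information restores the value of commitment under noisy observation, and private costs play the same role here.

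The method borrows two ideas from information design. The first is to describe normal outcomes by restrictions on their moments, as \citet{BM} do for static games. The second is that a reweighted score can give stronger incentives than the underlying data, as in the career concerns model of \citet{HL}; see also \citet{BC} on consumer scores and \citet{Yildirim} on ratings of several agents. \citet{DE} and \citet{MR} develop general frameworks for information design in multistage games.

Section~\ref{S:model} sets up the game. Section~\ref{S:attainable} characterizes attainable efforts, Section~\ref{S:optimal} treats the sixteen design problems, and Section~\ref{S:conclusions} collects the answers. The appendices contain all proofs.

\section{Model}\label{S:model}

Players $1,\dots,n$, with $n\ge2$, move once each, in this order. Player $i$ privately learns her cost $c_i$, chooses effort $x_i\in\mathbb R$, and receives
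\[
  u_i=x_i(1-X-c_i),\qquad X=\sum_{j=1}^n x_j .
\]
Costs are independent and normal with mean zero and variance $\sigma^2>0$. Following the oligopoly interpretation, I call $1-X$ the price. With zero costs, these are the payoffs in the linear case of \citet{H19a}.\footnote{As usual in linear-normal models, realized efforts can be negative. Expected efforts turn out to be positive. Appendix~\ref{A:lemma} explains how to obtain every attainable profile with nonnegative efforts and small, bounded, uncorrelated costs.}

Before play, the designer commits to a commonly known \emph{linear rule}. Under it, player $j$ observes a finite-dimensional signal
\[
  s_j=L_j(x_1,\dots,x_{j-1})+\nu_j ,
\]
where $L_j$ is a linear map and $(\nu_1,\dots,\nu_n)$ is jointly normal, centered, and independent of the costs. The noise may be degenerate and may be correlated across players. The rule is \emph{noiseless} if every $\nu_j$ is zero. It is \emph{public} if $s_j$ is a subvector of $s_{j+1}$ for every $j<n$, so that an announcement is heard by everybody who has yet to move. The designer never observes costs and makes no payments.

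\begin{example}[Observation Network]
Player $j$ observes the efforts of a set $O_j\subseteq\{1,\dots,j-1\}$. The network is \emph{transitive} if $i\in O_j$ implies $O_i\subseteq O_j$.
\end{example}

\begin{example}[Calendar]
Players are divided into consecutive periods of sizes $(n_1,\dots,n_T)$, and each observes the efforts from all earlier periods. This is a public, transitive network. The \emph{simultaneous} contest is $(n)$, the \emph{sequential} contest is $(1,\dots,1)$, and the \emph{first-mover} contest is $(1,n-1)$.
\end{example}

\begin{example}[Scores]
Each player privately observes one weighted sum of earlier efforts.
\end{example}

An \emph{equilibrium} is a Bayesian Nash equilibrium in which each $x_j$ is an affine function of $(c_j,s_j)$. Deviations need not be affine. In equilibrium every effort is optimal for some cost, so no deviation leads to a signal outside the equilibrium support.

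I write $x_i^*$ for expected equilibrium effort, $X_i^*=x_1^*+\dots+x_i^*$, and $X^*=X_n^*$. A profile $(x_1^*,\dots,x_n^*)$ is \emph{attainable} if it arises in some equilibrium of some rule. The attainable set does not depend on $\sigma$ (Lemma~\ref{L:config}). Payoff objectives are evaluated at $u_i^*=x_i^*(1-X^*)$, which is the limit of the expected payoff when costs and noise are scaled down together. Finally, let
\[
  N=\frac1{1-X^*}.
\]
The simultaneous contest has $N=n+1$ and the sequential contest has $N=2^n$.

\section{Attainable Efforts}\label{S:attainable}

\subsection{All Linear Rules}

Whatever the rule, each player faces a linear residual demand curve. Like any monopolist with linear demand, she passes half of her cost on to the price. Disclosure therefore cannot change how the price depends on costs. It changes how well the players predict this dependence.

Let $A_{ij}$ be the fraction of the price impact of $c_i$ that player $j$ predicts. I show that expected efforts are $x_i^*=w_i/N$, where
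\begin{equation}\label{E:weights}
  w_i=1+\sum_{j>i}A_{ij}w_j,\qquad N=1+\sum_{i=1}^n w_i .
\end{equation}
This is the discouragement effect: a player exerts more effort when her followers react to her more. Under a calendar, $A_{ij}$ is one if $j$ observes $i$ and zero otherwise. A player who sees only a score cannot tell her predecessors apart, so $A_{ij}$ can exceed one or be negative.

Rational forecasting limits these distortions. Without noise it requires $\sum_iA_{ij}^2=\sum_iA_{ij}$ for each $j$, so overreaction to one predecessor must be paid for by partial reaction to others. Noise lets the designer shift this budget between players, because an error in one player's information moves the price in a way that a later player can learn. In large contests only the total budget matters.

\begin{theorem}[Attainable Efforts]\label{T:main}\
\begin{enumerate}
\item In every equilibrium of every linear rule, $x_i^*>0$ for all $i$, $\frac n{n+1}\le X^*<1$, and
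\begin{equation}\label{E:main}
  \sum_{i=1}^n\frac{(x_i^*)^2}{1-X_i^*}\le X^* .
\end{equation}
\item Let $z_1,\dots,z_k>0$ have partial sums $Z_i<1$ and satisfy
\begin{equation}\label{E:strict}
  \sum_{i=1}^k\frac{z_i^2}{1-Z_i}<1 .
\end{equation}
For each $\varepsilon>0$ there is $\gamma>0$ such that, for all sufficiently large $n$, some public linear rule has an equilibrium with $x_i^*=z_i$ for $i\le k$, $x_i^*\le\varepsilon$ for $i>k$, and $1-X^*\le\exp(-\gamma2^n)$.
\end{enumerate}
\end{theorem}

Thus \eqref{E:strict} is necessary and sufficient for $z_1,\dots,z_k$ to be the first $k$ expected efforts in some contest. It is also everything that an observer can predict about these efforts if she knows neither the linear rule nor the number of later players. The prediction for calendars is much narrower: a player in period $t$ chooses $1/\prod_{s\le t}(1+n_s)$, however her followers are arranged \citep{H19c}.

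\subsection{Public Rules with a Given Number of Players}

Under a public rule, the public forecast of the price is a martingale. Let $d_k$ be the normalized variance of its revision after player $k$ moves, where the last revision is to the realized price. The cost of a player can enter the forecast only after she has moved. Enough variance must therefore be left for the later revisions, and the next theorem shows that this is the only constraint.

\begin{theorem}[Public Rules]\label{T:public}
A positive profile $(x_1^*,\dots,x_n^*)$ with $X^*<1$ is attainable by a public linear rule if and only if there are $d_1,\dots,d_n\ge0$ such that
\begin{equation}\label{E:public}
  \sum_{k=m}^n(\alpha+x_k^*)^2\le\sum_{k=m}^n d_k(\alpha+1-X_k^*)^2
  \quad\text{for all }m\in\{1,\dots,n\},\ \alpha\in\mathbb R,
\end{equation}
with equality when $m=1$ and $\alpha=0$.
\end{theorem}

For a given profile, this is a system of $n$ linear matrix inequalities of size two and one linear equation.

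\subsection{Observation Networks}

On a general network, inferences depend on the strategies of earlier players, and these strategies depend on later inferences. The invariance of pass-through breaks the circle. Inferences can be computed from the first player forward, and efforts then from the last player backward.

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Define recursively $f_j=(A_{1j},\dots,A_{nj})$ as the orthogonal projection of $(1,\dots,1)$ on $\spn\{f_i-e_i:i\in O_j\}$, and define $w$ by \eqref{E:weights}.

\begin{proposition}[Networks]\label{P:networks}
An observation network has an equilibrium if and only if all $w_i$ are positive. The equilibrium is then unique, and $x_i^*=w_i/N$. If the network is transitive, then $A$ is its adjacency matrix.
\end{proposition}

For transitive networks, $w_i$ counts the paths that start at $i$, as in the linear case of \citet{H19b}. In particular, expected efforts under a calendar equal the complete-information efforts. Without transitivity, an additional link can lower total effort. Suppose that $n=4$ and the only links are that players 3 and 4 observe player 2. Then $w=(1,3,1,1)$ and $X^*=6/7$. If player 2 also observes player 1, then $f_2-e_2=e_1-e_2$, so her effort is uncorrelated with the price. Her followers ignore it, $w=(2,1,1,1)$, and $X^*=5/6$.

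\section{Optimal Contests}\label{S:optimal}

\subsection{Total Effort and Total Welfare}

Total welfare $X^*(1-X^*)$ is decreasing over the attainable range of $X^*$. Although a single link can lower total effort, Theorem~\ref{T:main} shows that no linear rule takes it below the simultaneous level.

The sequential contest has no such robustness. A stronger reaction to a late player raises her effort, and it also raises the efforts of the earlier players to whom she reacts. The designer therefore wants to overweight recent efforts. For instance, let $n=3$, let player 2 observe $x_1$, and let player 3 observe only $140x_1+153x_2$. There is an equilibrium with $A_{12}=1$, $A_{13}=10/13$, and $A_{23}=15/13$. Expected efforts are $(51,28,13)/105$, and their sum exceeds the sequential total of $7/8$.

To state the optimum, take $\kappa\ge0\ge\tau$ and define $y_1,\dots,y_n$ and $F_n$ by
\begin{equation}\label{E:y}
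\begin{split}
  y_j&=1+\frac12\Big(\kappa\tau+\sum_{i=1}^{j-1}y_i\Big)
  +\frac12\sqrt{(\kappa^2+j-1)\Big(\tau^2+\sum_{i=1}^{j-1}y_i^2\Big)},\\
  F_n(\kappa,\tau)&=1+\kappa\tau+\sum_{j=1}^n y_j .
\end{split}
\end{equation}
Here $\kappa$ measures the noise in the price, $\tau$ is a multiplier, and $y_j$ is the shadow value of $w_j$.

\begin{theorem}[Total Effort and Total Welfare]\label{T:total}
Among all linear rules, the simultaneous contest minimizes total effort and maximizes total welfare. The two opposite problems amount to maximizing $N$, and the following holds.
\begin{enumerate}
\item Noiseless public rules give $N\le2^n$, with equality only at the efforts of the sequential contest.
\item The maximum over noiseless rules is $F_n(0,0)$, and scores attain it. It exceeds $2^n$ for every $n\ge3$, and $\log F_n(0,0)=\frac12n\log n+O(n)$.
\item The maximum over all linear rules is $\max_{\kappa\ge0}\inf_{\tau\le0}F_n(\kappa,\tau)$. It is at most $4^{2^n-1}$. For some $\gamma>0$ and all large $n$, a public rule attains $N\ge\exp(\gamma2^n)$.
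\end{enumerate}
\end{theorem}

\subsection{Lowest Effort and Lowest Payoff}

The last player has no followers, so $x_n^*=1/N$. This makes secrecy the best protection for the worst-off player. The last player need not be the worst off, however. A score can make followers respond to a higher effort by raising their own, and then moving early is a disadvantage.

\begin{proposition}[Lowest Effort and Lowest Payoff]\label{P:lowest}
Among all linear rules, the simultaneous contest maximizes $\min_ix_i^*$ and $\min_iu_i^*$. For every $n\ge5$, both have infimum zero, and scores approach it.
\end{proposition}

\subsection{Highest Effort, Highest Payoff, and Inequality}

Inequality \eqref{E:main} implies $(x_i^*)^2<1-x_i^*$, and Theorem~\ref{T:main} shows that the first player can approach this bound. Maximizing her payoff involves a trade-off, because the reactions that raise her effort also lower the price. Let
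\[
  \mu=\max_{0\le x<1}\Big(x-\frac{x^3}{1-x}\Big)\approx0.293 .
\]
As in \citet{H19a}, effort inequality and payoff inequality are the differences between the highest and the lowest values.

\begin{proposition}[Highest Effort, Highest Payoff, and Inequality]\label{P:highest}
Among all linear rules, the simultaneous contest minimizes the highest effort and both measures of inequality. Moreover:
\begin{enumerate}
\item Every attainable effort is below $(\sqrt5-1)/2$. The suprema of the highest effort and of effort inequality converge to this number as $n\to\infty$, even over public rules alone.
\item The suprema of the highest payoff and of payoff inequality are $(\mu+o(1))/n$, even over scores alone.
\item The infimum of the highest payoff is $\exp(-\Theta(2^n))$.
\end{enumerate}
\end{proposition}

\section{Conclusions}\label{S:conclusions}

In the linear-normal contest, a single inequality marks the limits of linear disclosure. A designer whose best calendar is the simultaneous contest gains nothing from weights, noise, or private messages in any of the sixteen problems. Table~\ref{T:summary} lists the other nine problems, where these instruments do help.

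\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Objective & Best calendar & All linear rules\\ \hline
Maximize total effort & $1-2^{-n}$ & $1-\exp(-\Theta(2^n))$\\
Minimize total welfare & $\sim2^{-n}$ & $\exp(-\Theta(2^n))$\\ \hline
Minimize lowest effort & $2^{-n}$ & $0$ for $n\ge5$\\
Minimize lowest payoff & $4^{-n}$ & $0$ for $n\ge5$\\ \hline
Maximize highest effort & $1/2$ & $\to(\sqrt5-1)/2$\\
Maximize highest payoff & $1/(4n)$ & $\sim\mu/n$\\
Minimize highest payoff & $\frac49\,2^{-n}$ & $\exp(-\Theta(2^n))$\\ \hline
Maximize effort inequality & $\to1/2$ & $\to(\sqrt5-1)/2$\\
Maximize payoff inequality & $\sim1/(4n)$ & $\sim\mu/n$
\end{tabular}
\caption{Optimal values (suprema or infima), with limits taken as $n\to\infty$. The middle column evaluates the optimal calendars of \citet{H19a}.}
\label{T:summary}
\end{table}

The invariance of pass-through relies on linearity, so the results do not cover Tullock payoffs, non-linear rules, or equilibria that are not affine. Uniqueness of equilibrium is proved only for observation networks. I also leave open whether an observation network alone can generate more effort than the sequential contest.

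\begin{thebibliography}{99}
\bibitem[Bagwell(1995)]{Bagwell} Bagwell, K. (1995): ``Commitment and Observability in Games,'' \emph{Games and Economic Behavior}, 8.
\bibitem[Bergemann and Morris(2013)]{BM} Bergemann, D. and S. Morris (2013): ``Robust Predictions in Games with Incomplete Information,'' \emph{Econometrica}, 81.
\bibitem[Bizzotto et~al.(2024)]{BHV} Bizzotto, J., T. Hinnosaar, and A. Vigier (2024): ``The Limits of Limited Commitment,'' arXiv:2205.05546.
\bibitem[Bonatti and Cisternas(2020)]{BC} Bonatti, A. and G. Cisternas (2020): ``Consumer Scores and Price Discrimination,'' \emph{Review of Economic Studies}, 87.
\bibitem[Cumbul(2022)]{Cumbul} Cumbul, E. (2022): ``Acquisition, Aggregation, and Sharing of Information in Sequential-Move Aggregative Games,'' \emph{American Economic Journal: Microeconomics}, 14.
\bibitem[Doval and Ely(2020)]{DE} Doval, L. and J. Ely (2020): ``Sequential Information Design,'' \emph{Econometrica}, 88.
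\bibitem[Gal-Or(1987)]{GalOr} Gal-Or, E. (1987): ``First Mover Disadvantages with Private Information,'' \emph{Review of Economic Studies}, 54.
\bibitem[Hinnosaar(2019a)]{H19a} Hinnosaar, T. (2019a): ``Contest Architecture with Public Disclosures,'' arXiv:1905.11004.
\bibitem[Hinnosaar(2019b)]{H19b} Hinnosaar, T. (2019b): ``Price Setting on a Network,'' arXiv:1904.06757.
\bibitem[Hinnosaar(2019c)]{H19c} Hinnosaar, T. (2019c): ``Stackelberg Independence,'' arXiv:1903.04060.
\bibitem[Hinnosaar(2024)]{H24} Hinnosaar, T. (2024): ``Optimal Sequential Contests,'' \emph{Theoretical Economics}, 19, 207--244.
\bibitem[H\"orner and Lambert(2021)]{HL} H\"orner, J. and N. Lambert (2021): ``Motivational Ratings,'' \emph{Review of Economic Studies}, 88.
\bibitem[Maggi(1999)]{Maggi} Maggi, G. (1999): ``The Value of Commitment with Imperfect Observability and Private Information,'' \emph{RAND Journal of Economics}, 30.
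\bibitem[Makris and Renou(2023)]{MR} Makris, M. and L. Renou (2023): ``Information Design in Multistage Games,'' \emph{Theoretical Economics}, 18.
\bibitem[Yildirim(2026)]{Yildirim} Yildirim, H. (2026): ``Rating Multiple Agents with Career Concerns,'' arXiv:2610.24819.
\end{thebibliography}

\appendix

\section{Notation and Useful Results}

\subsection{Equilibria as Configurations of Vectors}\label{A:lemma}

\begin{definition}
A \emph{configuration} consists of weights $w_1,\dots,w_n>0$, a finite-dimensional Euclidean space $H$ containing orthonormal vectors $e_1,\dots,e_n$, a vector $\rho\in H$, and subspaces $V_1,\dots,V_n$ of $H$, such that
\begin{enumerate}
\item[(C1)] $\ip\rho{e_j}=1$ for all $j$;
\item[(C2)] $V_j$ is orthogonal to $e_j,\dots,e_n$;
\item[(C3)] $\sum_jw_je_j=\rho+\sum_jw_jf_j$, where $f_j$ is the orthogonal projection of $\rho$ on $V_j$.
\end{enumerate}
It is \emph{public} if $V_1\subseteq\dots\subseteq V_n$, and \emph{noiseless} if $H=\spn\{e_1,\dots,e_n\}$.
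\end{definition}

The vectors represent random variables: $e_j$ is a cost, $\rho$ is the price, $V_j$ is the information in signal $s_j$, and $f_j$ is the price forecast based on it.

\begin{lemma}\label{L:config}
Every equilibrium of a linear rule defines a configuration with $N=1+\sum_jw_j$ and $x_j^*=w_j/N$. Conversely, for every configuration and every $\sigma>0$, some linear rule has an equilibrium with these expected efforts, and player $j$'s signal has dimension $\dim V_j$. Both directions preserve the properties of being public and of being noiseless.
\end{lemma}

\begin{proof}
Fix an equilibrium and write $p=1-X$. Given the other players' affine strategies, $p=p_j^0-\lambda_jx_j$ for any choice of $x_j$. Here $\lambda_j$ is a constant and $(p_j^0,s_j)$ is independent of $c_j$. Player $j$'s conditional expected payoff is
\[
  x_j\big(E[p_j^0\mid s_j]-c_j\big)-\lambda_jx_j^2 .
\]
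The term in parentheses is almost surely nonzero, so a best response exists only if $\lambda_j>0$. With $w_j=1/\lambda_j$, optimality gives
\begin{equation}\label{E:foc}
  x_j=\frac{w_j}2\big(E[p_j^0\mid s_j]-c_j\big),\qquad
  p=p_j^0-\frac12E[p_j^0\mid s_j]+\frac{c_j}2 .
\end{equation}
Let $H$ be the span of the costs and the noise terms, with covariance as inner product. Put $e_j=c_j/\sigma$ and $\rho=2(p-Ep)/\sigma$, and let $V_j$ be spanned by the centered components of $s_j$. The second equation in \eqref{E:foc} gives (C1), and the order of moves gives (C2). By normality, $f_j=E[\rho\mid s_j]$. Also by \eqref{E:foc}, $E[p\mid s_j]=\frac12E[p_j^0\mid s_j]$, so $x_j^*=w_jEp$. Summing over $j$ gives $Ep=1/(1+\sum_jw_j)=1/N$, and hence
\begin{equation}\label{E:strategy}
  x_j=w_j\Big(\frac1N+\frac\sigma2(f_j-e_j)\Big).
\end{equation}
Substituting \eqref{E:strategy} into $p=1-X$ gives (C3).

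Conversely, fix a configuration. Identify $e_j$ with $c_j/\sigma$, and identify an orthonormal basis of the orthogonal complement of the $e_j$ with a vector $\nu$ of independent standard normal noise terms. Each element of $H$ is now a linear form in $(e,\nu)$. By (C2), the forms in $V_j$ involve only $e_1,\dots,e_{j-1}$ and $\nu$. For an arbitrary effort profile, define inferred costs $\hat e_1,\dots,\hat e_n$ recursively by
\begin{equation}\label{E:inferred}
  x_j=w_j\Big(\frac1N+\frac\sigma2\big(f_j(\hat e,\nu)-\hat e_j\big)\Big).
\end{equation}
Let $s_j$ be a basis of $V_j$ evaluated at $(\hat e,\nu)$. Up to irrelevant constants, this is a linear rule. It is noiseless if the configuration is. If the configuration is public, choosing nested bases makes the rule public.

Let each player follow \eqref{E:strategy}, reading $f_j$ from her signal. By (C3) and \eqref{E:inferred}, $1-X=1/N+\frac\sigma2\rho(\hat e,\nu)$ at every effort profile. If only player $j$ deviates, then $\hat e_k=e_k$ for all $k\ne j$, and by (C1)
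\[
  1-X=\frac1N+\frac\sigma2(\rho-e_j+\hat e_j).
\]
Now $E[\rho-e_j\mid s_j,c_j]=f_j$, and \eqref{E:inferred} expresses $\hat e_j$ through $x_j$. Her conditional expected payoff is therefore $x_j\big(2/N+\sigma(f_j-e_j)-x_j/w_j\big)$, which \eqref{E:strategy} maximizes.
\end{proof}

The converse has a version with nonnegative efforts. Draw $(e,\nu)$ uniformly from the unit ball, so that conditional expectations remain orthogonal projections, and truncate the strategies \eqref{E:strategy} at zero. For small $\sigma$, truncation never occurs on the path of play. After a deviation, it can only lower the later $\hat e_k$ and hence the price. No deviation to a nonnegative effort is then profitable, so the truncated strategies form a Bayesian Nash equilibrium with the same expected efforts.

\subsection{Identities}

For a configuration, put
\[
  A_{ij}=\ip{f_j}{e_i},\qquad W_i=1+\sum_{j>i}w_j,\qquad r_i=\frac{w_i}{W_i}.
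\]
Then $W_0=N$, $W_n=1$, and $1-X_i^*=W_i/N$. The inner product of (C3) with $e_i$ gives \eqref{E:weights}, and in particular $w_n=1$. Since $\ip{f_j}\rho=\|f_j\|^2$, the inner product of (C3) with $\rho$ gives
\begin{equation}\label{E:variance}
  N-1=\|\rho\|^2+\sum_jw_j\|f_j\|^2 .
\end{equation}
By (C1), $\|\rho\|^2\ge n$. In a noiseless configuration, $\rho=\sum_ie_i$ and $\|\rho\|^2=n$.

To construct scores, it suffices to choose vectors $f_j=\sum_{i<j}A_{ij}e_i$ such that
\begin{equation}\label{E:sphere}
  \sum_{i<j}A_{ij}^2=\sum_{i<j}A_{ij}\quad\text{for all }j
\end{equation}
and the solution of \eqref{E:weights} is positive. Indeed, \eqref{E:sphere} says that $f_j$ is the projection of $\rho=\sum_ie_i$ on $V_j=\spn\{f_j\}$, and \eqref{E:weights} is then (C3).

\section{Proofs}

\subsection{Proof of Theorem~\ref{T:main} (Attainable Efforts)}

\paragraph{Part 1.}
Lemma~\ref{L:config} gives $x_i^*>0$ and $X^*<1$, and \eqref{E:variance} gives $N\ge n+1$. Applying the Cauchy--Schwarz inequality to \eqref{E:weights} gives $w_i^2\le W_i\big(1+\sum_{j>i}w_jA_{ij}^2\big)$. Since $\sum_iA_{ij}^2\le\|f_j\|^2$, it follows from \eqref{E:variance} that
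\[
  \sum_i\frac{w_i^2}{W_i}\le n+\sum_jw_j\|f_j\|^2\le N-1 .
\]
Dividing by $N$ gives \eqref{E:main}.

\paragraph{Part 2.}
I verify the condition of Theorem~\ref{T:public}, whose proof below does not use this part.

\emph{Step 1: extending the list.} Let $\Delta>0$ be one minus the sum in \eqref{E:strict}, and write $R_i=1-Z_i$. Choose $0<\theta<\min\{R_k,\varepsilon,\Delta/16\}$ and an integer $L>\max\{1/\varepsilon,2/(\theta\Delta)\}$. Append $L$ terms equal to $(R_k-\theta)/L$, so that $R_{k+L}=\theta$. They add at most $1/(L\theta)<\Delta/2$ to the sum. Continue with $z_i=R_{i-1}-R_i$, where
\[
  R_{k+L+m}=2\theta\,2^{-m}\,2^{-2^m},\qquad m\ge0 .
\]
These terms add at most $\sum_{m\ge0}R_{k+L+m}^2/R_{k+L+m+1}=\sum_{m\ge0}4\theta2^{-m}=8\theta<\Delta/2$. All appended terms lie in $(0,\varepsilon)$, and
\[
  S:=\sum_{i=1}^\infty\frac{z_i^2}{R_i}<1 .
\]

\emph{Step 2: the target profile.} For large $n$, set $x_i^*=z_i$ for $i<n$ and $x_n^*=R_{n-1}/2$. Then $N=2/R_{n-1}$, and the profile has all the required properties with $\gamma=2^{-k-L-1}\log2$. It remains to show that a public rule attains it. Put $w_i=Nx_i^*$, $W_i=N(1-X_i^*)$, and $r_i=w_i/W_i$. Note that $w_n=W_n=1$ and $W_{n-1}=2$. I claim that
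\begin{equation}\label{E:Q}
  Q:=\sum_{i=1}^n(1+r_i^2)=o(N)\quad\text{as }n\to\infty .
\end{equation}
Indeed, $n/N\to0$, $r_n=1$, and by dominated convergence
\[
  \frac1N\sum_{i<n}r_i^2=\frac12\sum_{i<n}\frac{z_i^2}{R_i}\cdot\frac{R_{n-1}}{R_i}\longrightarrow0 .
\]

\emph{Step 3: choosing the variances.} For $t\ge0$, put $d_i=(1+t)r_i^2$ for $2\le i\le n-2$, and $d_i=(1+t)r_i^2+bN$ for $i\in\{n-1,n\}$. Determine $d_1$ and $b$ by
\begin{equation}\label{E:closing}
  \sum_id_iW_i=\sum_iw_i,\qquad \sum_id_iW_i^2=\sum_iw_i^2 .
\end{equation}
After division by $N$ and $N^2$ respectively, these equations read
\[
  R_1d_1+3b=X^*-(1+t)\sum_{i=2}^n\frac{(x_i^*)^2}{1-X_i^*},\qquad
  R_1^2d_1+\frac{5b}N=z_1^2-t\sum_{i=2}^n(x_i^*)^2 .
\]
As $n\to\infty$, this system converges to a nonsingular triangular system. The solution of the limit system is continuous in $t$, and at $t=0$ it is $d_1=z_1^2/R_1^2>0$ and $b=(1-S)/3>0$. Fix $t>0$ small enough that both components remain positive. For large $n$, we then have $d_1>0$ and, by \eqref{E:Q},
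\begin{equation}\label{E:b}
  bN\ge5(1+1/t)Q\ge n .
\end{equation}

\emph{Step 4: verification.} Multiplying \eqref{E:public} by $N^2$ and rescaling $\alpha$ turns it into
\begin{equation}\label{E:publicw}
  \sum_{i=m}^n(\alpha+w_i)^2\le\sum_{i=m}^nd_i(\alpha+W_i)^2 .
\end{equation}
For $m=n$, this holds because $d_n\ge1$. For $m=1$, \eqref{E:closing} shows that the right side minus the left side is $\alpha^2(\sum_id_i-n)$. This is nonnegative by \eqref{E:b}, and zero at $\alpha=0$.

Let $2\le m\le n-1$. From $\alpha+w_i=r_i(\alpha+W_i)+(1-r_i)\alpha$ and $(1-r_i)^2\le1+r_i^2$,
\[
  \sum_{i=m}^n(\alpha+w_i)^2\le(1+t)\sum_{i=m}^nr_i^2(\alpha+W_i)^2+(1+1/t)Q\alpha^2 .
\]
Since $\alpha=2(\alpha+W_n)-(\alpha+W_{n-1})$, we have $\alpha^2\le5\big[(\alpha+W_{n-1})^2+(\alpha+W_n)^2\big]$. Together with \eqref{E:b}, this gives \eqref{E:publicw}. \qed

\subsection{Proof of Theorem~\ref{T:public} (Public Rules)}\label{A:public}

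I use the equivalent form \eqref{E:publicw}, with $w_k=Nx_k^*$ and $W_k=N(1-X_k^*)=1+\sum_{j>k}w_j$.

\paragraph{Necessity.}
Take a public configuration. Put $\delta_0=f_1$, $\delta_k=f_{k+1}-f_k$ for $1\le k<n$, and $\delta_n=\rho-f_n$. These vectors are mutually orthogonal because the $V_j$ are nested. By (C2), $\delta_k\perp e_l$ whenever $l>k$. Writing $\omega=\sum_kw_ke_k$ and using (C3),
\[
  \rho=\sum_{k=0}^n\delta_k,\qquad \omega=\sum_{k=0}^nW_k\delta_k .
\]
Since $\delta_0\perp\omega$, we have $\delta_0=0$. Let $d_k=\|\delta_k\|^2$, and note for later use that $\sum_kd_k=\|\rho\|^2$. For $l\ge m$,
\[
  \alpha+w_l=\ip{\alpha\rho+\omega}{e_l}=\Big\langle\sum_{k=m}^n(\alpha+W_k)\delta_k,\ e_l\Big\rangle .
\]
Bessel's inequality gives \eqref{E:publicw}. For $m=1$ and $\alpha=0$, both sides equal $\|\omega\|^2$.

\paragraph{Sufficiency.}
By scaling and continuity, \eqref{E:publicw} implies that for all $m$ and all $\alpha,\beta\in\mathbb R$,
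\begin{equation}\label{E:hom}
  \sum_{k=m}^n(\alpha+\beta w_k)^2\le\sum_{k=m}^nd_k(\alpha+\beta W_k)^2 .
\end{equation}
Take orthonormal vectors $q_1,\dots,q_n$ in $H=\mathbb R^{n+2}$, and set
\[
  \rho=\sum_k\sqrt{d_k}\,q_k,\qquad \omega=\sum_kW_k\sqrt{d_k}\,q_k .
\]
I construct orthonormal vectors $e_n,e_{n-1},\dots,e_1$, in this order, such that
\begin{equation}\label{E:em}
  e_m\perp q_1,\dots,q_{m-1},\qquad \ip\rho{e_m}=1,\qquad \ip\omega{e_m}=w_m .
\end{equation}
Suppose that $e_{m+1},\dots,e_n$ have been chosen. The $n-1$ vectors $q_1,\dots,q_{m-1},e_{m+1},\dots,e_n$ are orthonormal. Let $U$ be their three-dimensional orthogonal complement, and let $P$ be the projection on $U$. By \eqref{E:hom},
\[
  \|P(\alpha\rho+\beta\omega)\|^2
  =\sum_{k\ge m}d_k(\alpha+\beta W_k)^2-\sum_{k>m}(\alpha+\beta w_k)^2
  \ge(\alpha+\beta w_m)^2 .
\]
Hence $P(\alpha\rho+\beta\omega)\mapsto\alpha+\beta w_m$ is a well-defined linear functional on $\spn\{P\rho,P\omega\}$, represented by a vector of norm at most one in that span. The span has dimension at most two, so we can add a vector of $U$ orthogonal to it to obtain a unit vector $e_m$. This vector satisfies \eqref{E:em}.

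The equality at $m=1$, $\alpha=0$ says that $\|\omega\|^2=\sum_kw_k^2=\sum_k\ip\omega{e_k}^2$. Therefore $\omega=\sum_kw_ke_k$. Let $V_j=\spn\{q_1,\dots,q_{j-1}\}$. These spaces are nested, and \eqref{E:em} gives (C1) and (C2). Since $f_j=\sum_{k<j}\sqrt{d_k}\,q_k$, we have $\rho+\sum_jw_jf_j=\omega$, which is (C3). Lemma~\ref{L:config} completes the proof. \qed

\subsection{Proof of Proposition~\ref{P:networks} (Networks)}

A network is noiseless, so $\rho=\sum_ie_i$ in any equilibrium. By \eqref{E:strategy}, the centered effort of player $i$ is a positive multiple of $f_i-e_i$. Thus $V_j=\spn\{f_i-e_i:i\in O_j\}$, whatever the weights are. This determines the $f_j$, and \eqref{E:weights} then determines the weights, which must be positive. Equation \eqref{E:strategy} determines the strategies, because $(c_j,s_j)$ has a nonsingular covariance matrix.

Conversely, if the weights are positive, these objects form a configuration. Apply the construction in Lemma~\ref{L:config} with the basis $(f_i-e_i)_{i\in O_j}$ of $V_j$. By \eqref{E:inferred}, player $j$ is shown $\frac2\sigma(x_i/w_i-1/N)$ for each $i\in O_j$, which is equivalent to the given network.

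In a transitive network, suppose inductively that $f_i=\sum_{l\in O_i}e_l$ for $i<j$. The vectors $f_i-e_i$, $i\in O_j$, are linearly independent and lie in $\spn\{e_i:i\in O_j\}$. They therefore span it, and $f_j=\sum_{i\in O_j}e_i$. \qed

\subsection{Proof of Theorem~\ref{T:total} (Total Effort and Total Welfare)}

The claims about the simultaneous contest follow from $X^*\ge n/(n+1)>1/2$.

\paragraph{Noiseless public rules.}
Take $d_k$ from the necessity proof in Appendix~\ref{A:public}, so that $\sum_kd_k=\|\rho\|^2=n$. At $\alpha=0$, \eqref{E:publicw} says that $T_m:=\sum_{k\ge m}W_k^2(d_k-r_k^2)\ge0$, with $T_1=0$. Since $W_k$ is decreasing in $k$, summation by parts gives
\[
  n-\sum_kr_k^2=\sum_{m=2}^n\big(W_m^{-2}-W_{m-1}^{-2}\big)T_m\ge0 .
\]
By the inequalities between the geometric, arithmetic, and quadratic means,
\[
  N=\prod_k\frac{W_{k-1}}{W_k}=\prod_k(1+r_k)\le\Bigg(1+\sqrt{\frac1n\sum_kr_k^2}\Bigg)^{\!n}\le2^n .
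\]
Equality requires $r_k=1$ for all $k$, that is, $x_k^*=2^{-k}$. This proves part 1.

\paragraph{An upper bound for all rules.}
In any configuration, write $\rho=\kappa e_0+e_1+\dots+e_n$, where $\kappa\ge0$ and $e_0$ is a unit vector orthogonal to $e_1,\dots,e_n$ (enlarge $H$ if necessary). For $\tau\le0$, let $y=\tau e_0+\sum_jy_je_j$, with $y_j$ from \eqref{E:y}. Let a subscript ${<}j$ denote projection on $\spn\{e_0,\dots,e_{j-1}\}$. Then
\[
  y_j-1=\tfrac12\ip{\rho_{<j}}{y_{<j}}+\tfrac12\|\rho_{<j}\|\,\|y_{<j}\|,\qquad F_n(\kappa,\tau)=1+\ip\rho y .
\]
By (C2), $\|f_j\|^2=\ip{f_j}\rho=\ip{f_j}{\rho_{<j}}$. Equivalently, $\|f_j-\frac12\rho_{<j}\|=\frac12\|\rho_{<j}\|$. The Cauchy--Schwarz inequality now gives $\ip{f_j}y=\ip{f_j}{y_{<j}}\le y_j-1$. The inner product of (C3) with $y$ yields $\ip\rho y=\sum_jw_j(y_j-\ip{f_j}y)\ge N-1$. Hence
\begin{equation}\label{E:dual}
  N\le M(\kappa):=\inf_{\tau\le0}F_n(\kappa,\tau).
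\end{equation}

\paragraph{Attaining the bound.}
Fix $\kappa$ with $M(\kappa)>-\infty$, and let $\rho=\kappa e_0+\sum_{j\ge1}e_j$ in $\mathbb R^{n+1}$. For $\tau\le0$ we have $y_1=1$, so $y_{<j}\ne0$ for $j\ge2$. Define
\[
  f_1=0,\qquad f_j=\tfrac12\rho_{<j}+\tfrac12\|\rho_{<j}\|\frac{y_{<j}}{\|y_{<j}\|}\quad(j\ge2).
\]
Then $f_j$ is the projection of $\rho$ on $V_j=\spn\{f_j\}$, and $\ip{f_j}y=y_j-1$ for all $j$. All $y_i$ are at least one, so $A_{ij}>0$ for $1\le i<j$, and \eqref{E:weights} defines weights $w_i\ge1$. Condition (C3) holds except possibly in direction $e_0$:
\[
  \rho+\sum_jw_j(f_j-e_j)=D(\tau)e_0,\qquad D(\tau)=\kappa+\sum_jw_j\ip{f_j}{e_0}.
\]
Taking the inner product with $y$ gives
\begin{equation}\label{E:gap}
  1+\sum_jw_j=F_n(\kappa,\tau)+|\tau|D(\tau)\ge M(\kappa)+|\tau|D(\tau).
\end{equation}
If $D(\tau)=0$ for some $\tau\le0$, we have a configuration with $N\ge M(\kappa)$. Otherwise $D>0$ on $(-\infty,0]$, because $D$ is continuous and $D(0)\ge0$. Since $\|f_j\|\le\|\rho\|$, the $f_j$ and $w_j$ are bounded uniformly in $\tau$. Thus \eqref{E:gap} forces $D(\tau)\to0$ as $\tau\to-\infty$. Any limit point of $(f_j,w_j)_j$ satisfies $\|f_j\|^2=\ip{f_j}\rho$, $w_j\ge1$, and (C3). With $V_j=\spn\{f_j\}$, it is again a configuration with $N\ge M(\kappa)$.

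\paragraph{Noiseless rules.}
Here $\kappa=0$, so \eqref{E:dual} gives $N\le F_n(0,0)$. At $\kappa=\tau=0$, the construction above does not involve $e_0$. It therefore defines scores, and $N=F_n(0,0)$ by \eqref{E:gap}.

Put $Y_j=1+y_1+\dots+y_j$. The Cauchy--Schwarz inequality gives $y_j\ge Y_{j-1}$, strictly for $j\ge3$ because $y_1=1$ and $y_2=2$ differ. So $F_n(0,0)=Y_n>2^n$ for $n\ge3$. For $j\ge2$, \eqref{E:y} also gives $\frac12\sqrt{j-1}\,y_{j-1}\le y_j\le\sqrt j\,Y_{j-1}$. Therefore $2^{1-n}\sqrt{(n-1)!}\le F_n(0,0)\le2^n\sqrt{n!}$, which completes part 2.

\paragraph{All rules.}
Write $R_i=1-X_i^*$, with $R_0=1$. By \eqref{E:main}, $x_i^*\le\sqrt{R_i}$, so $R_{i-1}=R_i+x_i^*\le2\sqrt{R_i}$. Thus $R_i/4\ge(R_{i-1}/4)^2$, and $N=1/R_n\le4^{2^n-1}$.

We have shown that the supremum of $N$ is $\sup_\kappa M(\kappa)$ and that every finite value $M(\kappa)$ is attained by a configuration with that $\kappa$. By \eqref{E:variance}, such a configuration has $\kappa^2\le N$, so $M=-\infty$ outside a bounded interval. As an infimum of continuous functions, $M$ is upper semicontinuous, and hence it has a maximum. The claim about public rules is part 2 of Theorem~\ref{T:main} with $k=1$ and $z_1=1/2$. \qed

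\subsection{Proof of Proposition~\ref{P:lowest} (Lowest Effort and Lowest Payoff)}

Since $w_n=1$ and $N\ge n+1$, we have $x_n^*\le1/(n+1)$ and $u_n^*\le1/(n+1)^2$. In the simultaneous contest every player attains these bounds.

For $\beta\in[0,\frac12]$, put $f_1=0$ and, for $j\ge2$,
\[
  f_j=a_je_1+\beta\sum_{i=2}^{j-1}e_i,\qquad
  a_j=\frac{1-\sqrt{1+4(j-2)\beta(1-\beta)}}2\le0 .
\]
These vectors satisfy \eqref{E:sphere}. Equation \eqref{E:weights} gives $w_j=(1+\beta)^{n-j}$ for $j\ge2$, and $w_1=1+\sum_{j\ge2}a_jw_j$. At $\beta=0$, $w_1=1$. At $\beta=\frac12$, $a_j=(1-\sqrt{j-1})/2$, so for $n\ge5$
\[
  w_1\le1+a_n+\tfrac32a_{n-1}\le\tfrac12-\tfrac34(\sqrt3-1)<0 .
\]
By continuity, $w_1$ takes every value in $(0,1]$. Each such value gives a noiseless configuration with $u_1^*\le x_1^*\le w_1$. \qed

\subsection{Proof of Proposition~\ref{P:highest} (Highest Effort, Highest Payoff, and Inequality)}

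The highest effort is at least $X^*/n\ge1/(n+1)$. The simultaneous contest attains this bound and has no inequality.

\paragraph{Part 1.}
By \eqref{E:main}, $(x_i^*)^2<1-X_i^*\le1-x_i^*$, so $x_i^*<(\sqrt5-1)/2$. Every smaller positive number satisfies \eqref{E:strict} with $k=1$, so a public rule attains it as $x_1^*$ for all large $n$. The lowest effort is at most $1/(n+1)$, so effort inequality has the same limit.

\paragraph{Part 2.}
Fix a player $i$, and write $x=x_i^*$ and $p=1/N$. By \eqref{E:weights}, the Cauchy--Schwarz inequality, and \eqref{E:variance},
\[
  (w_i-1)^2\le\Big(\sum_{j>i}w_j\Big)\Big(\sum_jw_j\|f_j\|^2\Big)\le(N-w_i)(N-n).
\]
That is, $(x-p)^2\le(1-x)(1-np)$. Since $x<(\sqrt5-1)/2$ and $p<1/n$, we obtain, uniformly over rules,
\[
  nu_i^*=x\cdot np\le x-\frac{x(x-p)^2}{1-x}\le\mu+O(1/n).
\]

For the lower bound, let $\bar x$ maximize the strictly concave function $x-x^3/(1-x)$. Its derivative is $5/12$ at $1/3$ and $-1$ at $1/2$. Hence $a=\bar x/(1-\bar x)\in(\frac12,1)$ and $b=a(1-a)\in(0,\frac14)$. Put $f_1=0$ and, for $j\ge2$,
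\[
  f_j=a_je_1-\frac b{j-1}\sum_{i=2}^{j-1}e_i,\qquad
  a_j=\frac{1+\sqrt{1-4b_j}}2,\qquad
  b_j=b\,\frac{(j-2)(j-1+b)}{(j-1)^2}\le b .
\]
These vectors satisfy \eqref{E:sphere}, and $a_j\to a$. For $i\ge2$, \eqref{E:weights} reads $w_i=1-b\sum_{j>i}w_j/(j-1)$. Thus $w_n=1$ and $w_i=(1-b/i)w_{i+1}\in(0,1)$ for $2\le i<n$. Summing these equations shows that $T=\sum_{i\ge2}w_i$ satisfies $T=n-bT+O(\log n)$, so $T\sim n/(1+b)$. Moreover, $w_1=1+\sum_{j\ge2}a_jw_j$ is positive and equals $aT+o(n)$. The resulting scores give
\[
  nu_1^*=\frac{nw_1}{N^2}\longrightarrow\frac{a(1+b)}{(1+a)^2}=\bar x-\frac{\bar x^3}{1-\bar x}=\mu .
\]
The lowest payoff is positive and at most $1/(n+1)^2$, so payoff inequality has the same asymptotic value.

\paragraph{Part 3.}
The highest payoff is at most $1/N$ and at least the average payoff $X^*/(nN)\ge1/((n+1)N)$. The claim follows from part 3 of Theorem~\ref{T:total}. \qed

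\end{document}
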